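# Upper bounds for Bermudan options without nested Monte Carlo steps: a criterion for consistency and the best possible limits

Claude

*Autonomous unpublished manuscript*

**Summary:** We study upper bounds on the price of a Bermudan option with bounded payoff that are computed from independent paths alone. Each transition law is only known to lie in a given weakly compact set, and the bound must be valid for every process of this kind. We construct such a bound which converges to the price whenever the true transition laws are not mixtures of other admissible laws. If the states have nonatomic distributions, this condition is also necessary for consistency at all payoffs, even when the data are known to be Markovian. For a nonatomic initial distribution we determine the smallest limit that a valid bound can have in two cases: for processes which may depend on their whole past, and for Markov processes whose admissible transition densities form compact subsets of $L_1$. In the second case the limit is given by a backward recursion and is attained by nonparametric regression. The results are applied to Gaussian models and to continuous martingales.

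*AMS subject classification:* Primary 91G60, 60G40, 62G08; secondary 62G15, 65C05.

## 1 Introduction

The price of a Bermudan option with discounted payoffs $f_0,\dots,f_T$ is $V_0=\sup_\tau \mathbf E f_\tau$, where $\tau$ ranges over the stopping times of an underlying process $X_0,\dots,X_T$. Simulating any stopping rule gives a lower bound. Upper bounds are obtained from the dual representation

$$V_0=\inf_M \mathbf E\Big\{\max_{t=0,\dots,T}(f_t-M_t)\Big\}\tag{1.1}$$

of Rogers (2002) and Haugh and Kogan (2004), in which $M$ ranges over the martingales with $M_0=0$. The optimal martingale is built from the continuation values. When these are replaced by estimates, its increments have to be centred again, and this is usually done by drawing further successors of every visited state. Such nested Monte Carlo steps are used, for example, by Andersen and Broadie (2004).

Several ways of avoiding them have been proposed. Belomestny, Bender and Schoenmakers (2009) use stochastic integrals with respect to a driving Brownian motion. Desai, Farias and Moallemi (2012) and Alfonsi, Kebaier and Lelong (2025) optimize over parametrized families of martingales. For general Markov processes, Kohler, Krzyżak and Walk (2008) estimate the centring terms by a second nonparametric regression. They point out that the result need not be an upper bound. They restore this property with a reduced number of nested steps, and obtain upper bounds which are universally consistent, that is, consistent whatever the continuation values are. Belomestny, Schoenmakers and Dickmann (2013) reduce the nested work by a multilevel method. In all these papers validity rests on nested steps or on martingales that are known in advance.

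In this article we ask what has to be known about a process for nested steps to be unnecessary. The question arises whenever the paths come as a file of scenarios or from a generator that cannot be restarted. We allow arbitrary estimates, not only dual ones. Payoffs are bounded, and prior knowledge is described by a weakly compact set of admissible transition laws at each state. The true law may vary with the state in any measurable way.

The answer is a convexity condition. Upper bounds without nested steps can converge to the price if no true transition law is a mixture of other admissible laws. For nonatomic states the converse holds too: if the condition fails, then for some payoff no valid bound is consistent, and no universally consistent estimate is an upper bound even asymptotically (Theorem 1). The condition can hold in models where no nonzero martingale is known at all. In a model of continuous martingales it is equivalent to market completeness.

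For a given payoff and a nonatomic initial state we also find the best possible limit. Theorem 2 does this for Markov processes with $L_1$-compact sets of transition densities. There a regression estimate attains the limit, and it can be strictly better than every valid average over single paths. Theorem 3 does it for processes which may depend on their past. In that case averages over single paths are optimal, and at every sample size they come within a factor $1.21$ of the best valid estimate.

The closest earlier result is due to Wu and Rus (2027). For a constrained stopping problem about which nothing is known, they show that the best distribution-free bound is the value for a decision maker who sees the whole path once the history is nonatomic. Here the set of admissible laws is arbitrary, and this is what makes consistency possible. Our lower bounds hide information in a fine random partition, as do their proof and those of Barber (2020) and Shah and Peters (2020). The random times of Theorem 3 are modelled on the two-regime construction of Hobson and Neuberger (2016) in robust pricing; see also Aksamit et al. (2019). Penalties with a one-sided mean appear in Brown, Smith and Sun (2010). The recursion in Theorem 2 uses concave envelopes as in Kamenica and Gentzkow (2011). The finite sample result follows the modulus of continuity method of Donoho and Liu (1991), in the $\chi^2$ form of Polyanskiy and Wu (2019).

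Section 2 defines the estimates and Section 3 states the theorems. Section 4 applies them to particular models, and Section 5 contains the proofs.

## 2 Definition of the estimates

Let $X_0,\dots,X_T$, $T\ge1$, take values in a Polish space $\mathcal X$, and put $Z_t=(X_0,\dots,X_t)$. The payoffs $f_t=f_t(Z_t)$ are Borel functions with $|f_t|\le L$. Date $0$ is the first exercise date, so $X_0$ may be random. We write $V_0(P)$ for the price when the path has law $P$, and $Qg$ for $\int g\,dQ$. The data are $n$ independent paths $X^{(1)},\dots,X^{(n)}$ with law $P$.

A *model* assigns to each $t<T$ and $z\in\mathcal X^{t+1}$ a nonempty weakly compact set $\mathcal Q_t(z)$ of probability measures on $\mathcal X$, such that $\{(z,Q):Q\in\mathcal Q_t(z)\}$ is a Borel set. Let $\mathcal P$ be the class of all path laws with an arbitrary initial distribution and Borel transition laws $P_t(z)\in\mathcal Q_t(z)$. The model is *Markovian* if $\mathcal Q_t(z)$ depends only on the last coordinate of $z$. In that case $\mathcal P_M$ denotes the Markov laws in $\mathcal P$. In statements about $\mathcal P_M$ the payoffs have the form $f_t(X_t)$.

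An *upper estimate* for a class is a bounded Borel function $U$ of the data such that $\mathbf E_PU\ge V_0(P)$ for every $P$ in the class. An *upper confidence bound* of level $1-\kappa$ is a Borel function $U$ such that $P\{U\ge V_0(P)\}\ge1-\kappa$ for every $P$ in the class.

Let $C_t(z)$ be the compact convex set of all mixtures $\int Q\,\pi(dQ)$, where $\pi$ is a probability measure on $\mathcal Q_t(z)$. We call $P\in\mathcal P$ *extremal* if, for each $t<T$, $P_t(Z_t)$ is almost surely an extreme point of $C_t(Z_t)$. This means that it is not a mixture of other members of $\mathcal Q_t(Z_t)$.

We fix increasingly fine finite Borel partitions $\mathcal B_1,\mathcal B_2,\dots$ of $\mathcal X$ which generate the Borel sets. We embed $\mathcal X$ in a compact metric space and let $\mathcal G$ consist of the restrictions to $\mathcal X$ of a countable dense set of continuous functions on that space. In place of a nested average of $g\in\mathcal G$ we use the largest conditional expectation which the model allows,

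$$s_t(z,g)=\max_{Q\in\mathcal Q_t(z)}Qg .$$

A *penalty* at date $t$ is a finite linear combination, with nonnegative rational coefficients, of functions

$$(z,y)\mapsto 1_A(z)\,\big(s_t(z,g)-g(y)\big),$$

where $g\in\mathcal G$ and $A$ is a product of cells of some $\mathcal B_m$. Every penalty $u$ satisfies

$$\int u(z,y)\,\nu(dy)\ge0\qquad\text{for all }\nu\in C_t(z).\tag{2.1}$$

Given penalties $u_t=u_t(Z_t,X_{t+1})$ and $w_t=w_t(Z_t,X_{t+1})$, $t<T$, we define the *dual variable*

$$H=\max_{t=0,\dots,T}\Big(f_t+\sum_{j<t}u_j+\sum_{j=t}^{T-1}w_j\Big).\tag{2.2}$$

In contrast to (1.1), penalties are also charged after exercise.

Both estimates are obtained by complexity regularization. Let $\mathcal H_1,\mathcal H_2,\dots$ be finite sets of Borel functions of a path, those in $\mathcal H_k$ being bounded in absolute value by $b_k>0$. With $[\,\cdot\,]_L$ denoting truncation to $[-L,L]$, set

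$$\hat V_n=\Bigg[\min_{k\le n}\Bigg(\max_{h\in\mathcal H_k}\frac1n\sum_{i=1}^nh(X^{(i)})+b_k\sqrt{\frac{2(k+2\log n)}{n}}\Bigg)\Bigg]_L+\frac{2L}{n^2}.\tag{2.3}$$

Our first estimate $\hat V_{1,n}$ is (2.3) with $\mathcal H_k=\{H_k\}$, where $H_1,H_2,\dots$ enumerates the dual variables.

The second estimate uses the Markov property. We call a Markovian model *regular* if there is a nonatomic probability measure $\lambda$ on $\mathcal X$ such that each $\mathcal Q_t(x)$ consists of laws with a $\lambda$-density and is compact in the total variation norm $\|\cdot\|$. Densities which depend continuously on a compact parameter have this property. Put

$$Q^{[m]}=\sum_{B\in\mathcal B_m}Q(B)\,\lambda(\,\cdot\,|B),\qquad \varepsilon_{t,m}(x)=\max_{Q\in\mathcal Q_t(x)}\|Q-Q^{[m]}\|,$$

where $\lambda$-null cells are omitted.

A *candidate* consists of an integer $m$, of functions $\varphi_0,\dots,\varphi_T$ which are constant on the cells of $\mathcal B_m$ and have rational values in $[-L,L]$, and of penalties $u_t,w_t$ which depend only on $(X_t,X_{t+1})$. Its responses are

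$$Y_T=f_T(X_T),\qquad Y_t=\max\{f_t(X_t)+w_t,\ \varphi_{t+1}(X_{t+1})+u_t\}\quad(t<T),$$

and its value is

$$D=\mathbf E\varphi_0(X_0)+\sum_{t=0}^T\sum_{B\in\mathcal B_m}\Big(\mathbf E\big\{(Y_t-\varphi_t(X_t))1_B(X_t)\big\}\Big)^+ +4L\sum_{t<T}\mathbf E\,\varepsilon_{t,m}(X_t).\tag{2.4}$$

The empirical version of the middle term measures by how much the partitioning estimate of the regression of $Y_t$ on $X_t$ exceeds $\varphi_t$. By choosing at each date the cells with a positive contribution, we can write $D=\max_h\mathbf Eh$, where $h$ runs through a finite set of bounded functions which does not depend on $P$. Our second estimate $\hat V_{2,n}$ is (2.3), with $\mathcal H_k$ equal to this set for the $k$-th candidate.

## 3 Main theorems

Our first result says when nested steps can be dispensed with.

**Theorem 1**

**a)** *For all $P\in\mathcal P$ and all $n$,*

$$\mathbf E_P\hat V_{1,n}\ge V_0(P)\quad\text{and}\quad P\{\hat V_{1,n}<V_0(P)\}\le n^{-2}.$$

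*If $P$ is extremal, then $\hat V_{1,n}\to V_0(P)$ almost surely and in $L_1$.*

**b)** *Let the model be Markovian and let $P\in\mathcal P_M$. Assume that for some $t<T$ the law of $X_t$ is nonatomic and that, with positive probability, $P_t(X_t)$ is not an extreme point of $C_t(X_t)$. Then there are bounded payoffs and a constant $c>0$ with the following properties.*

*(i) Every upper estimate $U$ for $\mathcal P_M$, of any sample size, satisfies $\mathbf E_PU\ge V_0(P)+c$.*

*(ii) Let $U_n$ be any estimates which converge in probability to the price under every law in $\mathcal P_M$. Then there is $P'\in\mathcal P_M$ with*

$$\limsup_{n\to\infty}P'\{U_n<V_0(P')\}=1 .$$

*If the $U_n$ are uniformly bounded, then also $\mathbf E_{P'}U_n<V_0(P')$ for infinitely many $n$.*

**Corollary 1** *Let $\mathcal N$ be a nonempty weakly compact set of laws on $\mathbb R^d$, and let the model state that the conditional law of $X_{t+1}-X_t$ belongs to $\mathcal N$. Upper estimates for $\mathcal P_M$ which converge in $L_1$ to the price under every $P\in\mathcal P_M$ exist for all bounded payoffs if and only if no member of $\mathcal N$ is a mixture of other members.*

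**Proof.** If no member is such a mixture, part a) applies to every $P$. Otherwise apply part b), with $t=0$, to a random walk whose initial law is nonatomic and whose increment law is such a mixture. □

Next we determine the best limit for a given payoff. For $P\in\mathcal P_M$ define $W_T=f_T$ and

$$W_t(x)=\max_\pi\int\max\{f_t(x),\,QW_{t+1}\}\,\pi(dQ),\qquad W(P)=\mathbf E_PW_0(X_0),\tag{3.1}$$

where $\pi$ ranges over the probability measures on $\mathcal Q_t(x)$ with $\int Q\,\pi(dQ)=P_t(x)$. Thus, before each decision, the holder is told which component of a mixture will produce the next state. The choice of the point mass at $P_t(x)$ gives the usual dynamic programming equation, so $W(P)\ge V_0(P)$.

**Theorem 2** *Let the model be regular and let $P\in\mathcal P_M$.*

**a)** *For all $n$, $\mathbf E_P\hat V_{2,n}\ge W(P)$ and $P\{\hat V_{2,n}<W(P)\}\le n^{-2}$. Moreover $\hat V_{2,n}\to W(P)$ almost surely and in $L_1$.*

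**b)** *Assume that $X_0$ is nonatomic. For every sample size, each upper estimate $U$ for $\mathcal P_M$ satisfies $\mathbf E_PU\ge W(P)$, and each upper confidence bound $U$ of level $1-\kappa$ for $\mathcal P_M$ satisfies $P\{U\ge W(P)\}\ge1-\kappa$.*

So one sequence of upper estimates is asymptotically best at all these laws simultaneously.

Without the Markov property the holder can also be told something about later transitions. Let $P$ be any path law. A *random time* is a $\{0,\dots,T\}$-valued random variable $\tau$ defined jointly with the path. Write $I_t=1_{\{\tau>t\}}$. We call $\tau$ *compatible* if, for each $t<T$, the conditional law of $X_{t+1}$ given $(Z_t,I_t)$ lies in $C_t(Z_t)$ almost surely. Put

$$V^*(P)=\sup\{\mathbf Ef_\tau:\ \tau\text{ compatible}\},\qquad\sup\emptyset=-\infty .$$

For $P\in\mathcal P$ all stopping times are compatible, and so $V^*(P)\ge V_0(P)$. For such $P$ let

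$$\Delta_P(\delta)=\sup\{V^*(P'):\chi^2(P',P)\le\delta^2\}-V_0(P),$$

where $P'$ ranges over the path laws $P'\ll P$ and $\chi^2(P',P)=\mathbf E_P(dP'/dP-1)^2$. We measure the error of an upper estimate by its bias plus its standard deviation,

$$R_P(U)=\mathbf E_PU-V_0(P)+\mathrm{sd}_P(U).$$

**Theorem 3** *Let $P\in\mathcal P$.*

**a)** *$\hat V_{1,n}\to V^*(P)$ almost surely and in $L_1$. The equality $V^*(P)=V_0(P)$ holds for all bounded payoffs if and only if $P$ is extremal.*

**b)** *If $X_0$ is nonatomic, Theorem 2 b) holds with $\mathcal P$ and $V^*$ in place of $\mathcal P_M$ and $W$.*

**c)** *If $X_0$ is nonatomic, then for every $n$*

$$\sqrt{\log2}\;\Delta_P(n^{-1/2})\le\inf_UR_P(U)\le\Delta_P(n^{-1/2}),$$

*where $U$ ranges over the upper estimates for $\mathcal P$ based on $n$ paths. The upper bound remains true if $U$ is restricted to averages $\frac1n\sum_ih(X^{(i)})$.*

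**Remark.** These results concern the information contained in the data. We make no claim that (2.3) is computationally efficient. The best function $h$ in Theorem 3 c) depends on $P$, although it is valid on all of $\mathcal P$. For Markovian models which are not regular, Theorem 1 applies, but we do not determine the best limit over $\mathcal P_M$ for a given payoff.

## 4 Application to particular models

**Unknown volatility.** Let $X_t$ be a vector of logarithmic prices. Suppose that the increments are conditionally $N(r\mathbf 1-\frac12\operatorname{diag}\Sigma,\Sigma)$, where $r$ is known and $\Sigma$ is an arbitrary Borel function of the past with values in a given compact set of covariance matrices. This contains the Black–Scholes example of Kohler, Krzyżak and Walk (2008), now with unknown and path dependent volatility.

Every law in this model is extremal. Indeed, if $\zeta$ is the increment minus $r\mathbf 1$, then $\mathbf E\zeta_i=-\Sigma_{ii}/2$ and $\mathbf E\zeta_i^2=\Sigma_{ii}+\Sigma_{ii}^2/4$. Hence $\Sigma_{ii}$ has variance zero under any mixing measure which reproduces an admissible law. All components then have the same mean, and the second and fourth central moments of $a^\top\zeta$ show that $a^\top\Sigma a$ has variance zero for every vector $a$. So price paths alone give universally consistent upper bounds.

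**Unknown drift.** Let the increments be conditionally $N(\theta,1)$, with $\theta\in[-1,1]$ an unknown function of the past. A nondegenerate mixture of these laws has variance greater than one, so again every law is extremal. Since the normal location family is complete, there is no nonzero martingale common to the whole model which could be inserted in (1.1).

Here Theorem 3 c) can be evaluated. Let $\theta_t$ be the drift under $P$, let $\chi^2(P',P)\le\delta^2$, and let $\tau$ be compatible under $P'$. Given $(Z_t,I_t)$, the next increment is then $N(\theta,1)$ with a random $\theta$. Under $P$ the variable $(X_{t+1}-X_t-\theta_t)^2$ has mean $1$ and variance $2$. The Cauchy–Schwarz inequality therefore gives $\mathbf E_{P'}(\theta-\theta_t)^2\le\sqrt2\,\delta$. Inequality (5.3) below and $\|N(\theta,1)-N(\theta_t,1)\|\le|\theta-\theta_t|$ yield

$$\Delta_P(\delta)\le L\delta+LT(\sqrt2\,\delta)^{1/2}.$$

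This order is attained for $T=1$, $\theta_0=0$, $f_0=0$ and $f_1=\operatorname{sign}(X_1-X_0)$. The increment law $\frac12N(a,1)+\frac12N(-a,1)$ has $\chi^2=\cosh(a^2)-1$, and it gives a value $V^*$ of at least a constant times $a$. Thus the worst-case order of $\inf_UR_P(U)$ is $n^{-1/4}$.

**Unknown drift and volatility.** Now let the increments be conditionally $N(\theta,\sigma^2)$, with $(\theta,\sigma^2)$ in a compact subset of $\mathbb R\times(0,\infty)$ that has an interior point. An interior point is not extreme. To see this, let $B$ be a Brownian motion, and let $\rho$ be the minimum of a small $a>0$ and the exit time of $B$ from $(-a,a)$. By the strong Markov property, $N(\theta,\sigma^2)$ is a mixture of the admissible laws $N(\theta+B_\rho,\sigma^2-\rho)$. By Corollary 1, universally consistent upper estimates fail to exist for some payoff. The model is regular, so (3.1) gives the best limit for Markov data.

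**Continuous martingales.** Let $\mathcal X=C([0,1],\mathbb R^d)$, and let $X_t$ be the path of the discounted prices during the period ending at date $t$. Let $\mathcal Q_t(z)$ consist of all martingale laws which start at the current price and for which the trace of the quadratic variation is Lipschitz with a given constant. This set is convex. It is weakly compact by the Burkholder–Davis–Gundy inequality and Kolmogorov's criterion.

Quadratic variation is preserved by absolutely continuous changes of measure. A member of this set is therefore extreme in it if and only if it is extreme among all local martingale laws with the same starting point. By the theorem of Jacod and Yor (1977), this holds if and only if every integrable function of the path is a constant plus a stochastic integral with respect to the prices. Theorem 3 now gives the following.

**Corollary 2** *In this model let $P\in\mathcal P$ have a nonatomic initial law. Upper estimates for $\mathcal P$ which converge in $L_1$ to $V_0(P)$ exist for all bounded payoffs if and only if the market is almost surely complete over each period between two exercise dates.*

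So in this model the martingale representation property, on which the Brownian method of Belomestny, Bender and Schoenmakers (2009) relies, cannot be circumvented by any other estimate.

**The value of the Markov property.** Let $\mathcal X=[-1,1]$ and $T=2$, with admissible densities $(1+\theta\operatorname{sign}y)/2$, $|\theta|\le1$. Let the states be independent and uniform under $P$, and take $f_0=\frac12$, $f_1=0$, $f_2=1_{\{X_2>0\}}$. Then $W(P)=V_0(P)=\frac12$, so $\hat V_{2,n}$ is consistent at $P$.

On the other hand, $P$ is the average of the two Markov laws with $\theta=\pm1$ in the last step, and their prices are $1$ and $\frac12$. Hence every average over single paths which is valid on $\mathcal P_M$ has expectation at least $\frac34$ under $P$. Regression across paths is therefore essential in Theorem 2.

## 5 Proofs

### 5.1 Auxiliary results

We use two standard theorems.

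*Selection.* If a Borel subset of a product of two Polish spaces has compact sections, then its projection on the first factor is Borel and it admits a Borel selector (Kechris (1995), Theorem 18.18). Consequently, if a Borel function is continuous on each section, then its maximum over the section is Borel and has a Borel maximizer. In particular $s_t$ and $\varepsilon_{t,m}$ are Borel.

*Minimax.* Let $\Lambda(a,y)$ be affine in each argument and continuous in $a$, where $a$ ranges over a compact convex set and $y$ over a convex set. Then $\inf_y\max_a\Lambda=\sup_a\inf_y\Lambda$ (Fan (1953)).

**Lemma 1** *A probability measure $\nu$ belongs to $C_t(z)$ if and only if $\nu g\le s_t(z,g)$ for all $g\in\mathcal G$. There is a Borel map $\Phi_t(z,\nu,\beta)\in\mathcal Q_t(z)$ such that*

$$\int_0^1\Phi_t(z,\nu,\beta)\,d\beta=\nu\qquad\text{whenever }\nu\in C_t(z).$$

**Proof.** The set $C_t(z)$ is compact and convex, also as a set of measures on the compactification of $\mathcal X$. The first assertion therefore follows from the Hahn–Banach theorem. It implies that the graph of $C_t$ is Borel.

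The set of all $((z,\nu),\pi)$ with $\pi(\mathcal Q_t(z))=1$ and $\int Q\,\pi(dQ)=\nu$ is Borel and has compact sections. Select $\pi(z,\nu)$ in a Borel way. Represent it as the law of $\Phi_t(z,\nu,\beta)$ for uniform $\beta$, with $\Phi_t$ jointly Borel (Kallenberg (2002), Lemma 3.22). Wherever $\Phi_t$ is undefined or lies outside $\mathcal Q_t(z)$, replace it by a Borel selector of $\mathcal Q_t(z)$. □

**Lemma 2** *For every path law $P$ we have $\inf_k\mathbf E_PH_k=V^*(P)$.*

**Proof.** We may allow real nonnegative coefficients in the penalties, since this does not change the infimum. Identify a random time with the vector $a=(a_0,\dots,a_T)$ of its conditional probabilities given the path. These vectors form a weakly compact convex subset of $L_2(P)^{T+1}$. The dual variable (2.2) satisfies $\mathbf E_PH=\max_a\Lambda(a,(u,w))$, where

$$\Lambda(a,(u,w))=\mathbf E\Big\{f_\tau+\sum_{t<T}\big(I_tu_t+(1-I_t)w_t\big)\Big\}.$$

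By the minimax theorem it suffices to compute the infimum of $\Lambda$ over $(u,w)$ for a fixed $\tau$. If $\tau$ is compatible, (2.1) shows that the infimum is $\mathbf Ef_\tau$.

Conversely, suppose that the infimum is finite. Since the penalties form a cone,

$$\mathbf E\big\{J\,1_A(Z_t)\,(s_t(Z_t,g)-g(X_{t+1}))\big\}\ge0$$

for $J\in\{I_t,1-I_t\}$, all $g\in\mathcal G$ and all products of cells $A$. By the monotone class theorem this extends to all Borel sets $A$. Hence $\mathbf E\{g(X_{t+1})|Z_t,I_t\}\le s_t(Z_t,g)$ almost surely, simultaneously for all $g\in\mathcal G$. By Lemma 1, $\tau$ is compatible. □

**Lemma 3** *Assume that $D^*=\inf_k\max_{h\in\mathcal H_k}\mathbf E_Ph$ lies in $[-L,L]$. Then the estimate (2.3) satisfies $P\{\hat V_n<D^*\}\le n^{-2}$ and $\mathbf E_P\hat V_n\ge D^*$, and it converges to $D^*$ almost surely and in $L_1$.*

**Proof.** For each $k$ apply Hoeffding's inequality to a function in $\mathcal H_k$ with maximal expectation. It shows that the $k$-th term of the minimum is smaller than $D^*$ with probability at most $e^{-k}n^{-2}$. Summing over $k$ gives the first assertion. The truncated minimum is never below $D^*-2L$, which gives the second.

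The Borel–Cantelli lemma yields $\liminf\hat V_n\ge D^*$ almost surely. The strong law of large numbers, applied for each fixed $k$, yields $\limsup\hat V_n\le D^*$. Finally, $|\hat V_n|\le3L$. □

All lower bounds rest on the next lemma. A *marked process* is built from an initial state $X_0$ and from marks $\xi_t=(\alpha_t,\beta_t)$, $t<T$, which are uniform on $[0,1]^2$ and independent of each other and of $X_0$. At date $t$ the next state is drawn from a law $K_t\in\mathcal Q_t(Z_t)$, and a decision to stop or to continue is made. Both the law and the decision are Borel functions of $(Z_t,\xi_0,\dots,\xi_t)$. Let $\tau$ be the first date at which the decision is to stop, and $\tau=T$ if there is none. The path is continued up to $T$ in any case.

**Lemma 4** *Let $P$ be the law of the path of a marked process, and let $v=\mathbf Ef_\tau$. Assume one of the following conditions.*

*(A) $X_0$ is nonatomic.*

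*(B) The model is Markovian. The law $K_t$ and the decision at date $t$ depend only on $(X_t,\xi_t)$, and they do not depend on $\xi_t$ if $X_t$ has atoms.*

*Let $\mathcal K=\mathcal P$ in case (A) and $\mathcal K=\mathcal P_M$ in case (B). Then there are random laws $\tilde P_m\in\mathcal K$ and random variables $J_m\le V_0(\tilde P_m)$ such that*

$$J_m\to v\ \text{ in }L_2\qquad\text{and}\qquad\|\mathbf E\tilde P_m^{\otimes n}-P^{\otimes n}\|\to0\ \text{ for every }n.\tag{5.1}$$

*Every upper estimate $U$ for $\mathcal K$ satisfies $\mathbf E_PU\ge v$. Every upper confidence bound $U$ of level $1-\kappa$ for $\mathcal K$ satisfies $P\{U\ge v\}\ge1-\kappa$.*

**Proof.** Let the *key* at date $t$ be $X_0$ in case (A) and $X_t$ in case (B). Draw a table of independent uniform marks $\xi_{t,B}$, $t<T$, $B\in\mathcal B_m$. Run the process using, at date $t$, the mark of the cell which contains the key. Given the table, the marks are functions of the path. So the resulting law $\tilde P_m$ belongs to $\mathcal K$, and $\tau$ is a stopping time. Let $J_m$ be its expected payoff given the table.

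Now run $n$ paths with the same table, and reveal an entry only when it is needed. The paths use fresh independent marks until two of them need the same entry. They can therefore be coupled with $n$ independent copies of the marked process, so that paths and stopping times agree except on an event of probability at most

$$\binom n2\sum_t\sum_{B\in\mathcal B_m}P\{\text{the key at date }t\text{ lies in }B\}^2 .$$

Here $t$ runs over the dates with a nonatomic key, since marks are not needed at other dates. The partitions separate points, so this bound tends to zero as $m\to\infty$. This proves the second part of (5.1). The cases $n=1$ and $n=2$ give $\mathbf EJ_m=v$ and $\mathbf EJ_m^2\to v^2$, which proves the first part.

For an upper estimate we obtain

$$\mathbf E_PU=\lim_m\mathbf E\,\mathbf E_{\tilde P_m}U\ge\lim_m\mathbf EJ_m=v.$$

For an upper confidence bound, $\tilde P_m\{U\ge J_m\}\ge1-\kappa$ holds for every table. Then (5.1) gives $P\{U\ge v-\eta\}\ge1-\kappa$ for all $\eta>0$, and we let $\eta\to0$. □

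### 5.2 Proof of Theorem 1

*In the first step* we prove a). By Lemmas 2 and 3, for every $P\in\mathcal P$,

$$\mathbf E_P\hat V_{1,n}\ge V^*(P),\quad P\{\hat V_{1,n}<V^*(P)\}\le n^{-2},\quad\hat V_{1,n}\to V^*(P)\ \text{ a.s. and in }L_1.\tag{5.2}$$

It remains to show that $V^*(P)\le V_0(P)$ if $P$ is extremal. Let $v_T=f_T$ and $v_t=\max\{f_t,q_t\}$, where $q_t(z)=\int v_{t+1}(z,y)\,P_t(z)(dy)$. Then $V_0(P)=\mathbf E_Pv_0$, and every random time satisfies

$$f_\tau\le v_\tau\le v_0+\sum_{t<T}I_t\,(v_{t+1}-q_t).\tag{5.3}$$

Let $\tau$ be compatible. Then $P_t(Z_t)$ is a convex combination of the conditional laws of $X_{t+1}$ given $(Z_t,I_t=1)$ and given $(Z_t,I_t=0)$. By extremality, each of these which has positive weight equals $P_t(Z_t)$. So the sum in (5.3) has mean zero, and $\mathbf Ef_\tau\le V_0(P)$.

*In the second step* we construct the payoffs for b) and prove (i). Let $\mu$ be the law of $X_t$. For $g\in\mathcal G$ and rational $\gamma>0$ consider the set of all $(x,\nu^+,\nu^-)$ with

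$$\nu^\pm\in C_t(x),\qquad\nu^++\nu^-=2P_t(x),\qquad\nu^+g\ge P_t(x)g+2\gamma.\tag{5.4}$$

It is Borel and has compact sections. The projections of these countably many sets cover all $x$ at which $P_t(x)$ is not extreme. So one projection $A$ has $\mu(A)>0$. We fix its $g$ and $\gamma$, and select $\nu^\pm(x)$ on $A$ in a Borel way. Put

$$f_t(x)=P_t(x)g,\qquad f_{t+1}=g,\qquad f_j=-\sup|g|\quad(j\ne t,t+1).\tag{5.5}$$

Call $P'\in\mathcal P_M$ a *modification* if it differs from $P$ only in the transition law at date $t$. Its price is

$$V_0(P')=\int\max\{f_t(x),P'_t(x)g\}\,\mu(dx).\tag{5.6}$$

Let $P'$ be a modification which agrees with $P$ on a Borel set $F\subset A$. We define a marked process which follows $P'$ and stops optimally at $t$ or $t+1$, with one exception. At date $t$ and $x\in F$ it uses $\Phi_t(x,\nu^+(x),\beta_t)$ and continues if $\alpha_t<\frac12$. Otherwise it uses $\Phi_t(x,\nu^-(x),\beta_t)$ and stops. By (5.4) its path law is $P'$, and

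$$v\ge V_0(P')+\gamma\mu(F).\tag{5.7}$$

Lemma 4 applies in case (B), and the laws $\tilde P_m$ constructed there are modifications which agree with $P'$ outside $F$. The choice $P'=P$, $F=A$ gives (i) with $c=\gamma\mu(A)$.

*In the third step* we prove (ii). Start with $P^0=P$ and $n_0=\eta_0=1$. At stage $k\ge1$ choose a Borel set $F_k\subset A$, disjoint from $F_1,\dots,F_{k-1}$, with

$$0<\mu(F_k)\le2^{-k}\min\Big\{\mu(A),\ \min_{j<k}\frac{\eta_j}{n_j}\Big\}.$$

This is possible because $\mu$ is nonatomic. Put $d_k=\gamma\mu(F_k)$ and $\eta_k=d_k/k$. By consistency there is $n_k>n_{k-1}$ such that the event

$$G_k=\{U_{n_k}>V_0(P^{k-1})+d_k/4\}$$

has probability less than $\eta_k$ under $P^{k-1}$.

Apply the second step with $P'=P^{k-1}$ and $F=F_k$. By (5.1), (5.7) and Markov's inequality, for large $m$ each of the inequalities

$$\tilde P_m(G_k)\le2\eta_k,\qquad V_0(\tilde P_m)\ge V_0(P^{k-1})+d_k/2$$

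holds on a set of tables of probability greater than $\frac12$. Let $P^k$ be a realization of $\tilde P_m$ which satisfies both.

Let $P^\infty$ be the modification which agrees with $P^k$ on $F_k$ for every $k$, and with $P$ elsewhere. By (5.6), $V_0(P^\infty)\ge V_0(P^k)$. Samples of size $n_k$ from $P^\infty$ and from $P^k$ can be coupled so that they agree unless some path lies in $\bigcup_{j>k}F_j$ at date $t$. This has probability at most $\eta_k$. Therefore

$$P^\infty\{U_{n_k}>V_0(P^\infty)-d_k/4\}\le P^\infty(G_k)\le3\eta_k\to0 .$$

If the $U_n$ are uniformly bounded, it follows that

$$\mathbf E_{P^\infty}U_{n_k}\le V_0(P^\infty)-d_k/4+O(d_k/k),$$

which is smaller than $V_0(P^\infty)$ for large $k$. □

### 5.3 Proof of Theorem 2

*In the first step* we study one stage of (3.1). For a bounded Borel function $\varphi$ let

$$(\Psi_t\varphi)(x)=\max\big\{(1-r)f_t(x)+r\,\nu\varphi\ :\ r\in[0,1],\ \nu,\nu'\in C_t(x),\ r\nu+(1-r)\nu'=P_t(x)\big\}.$$

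The triples $(r,\nu,\nu')$ form a compact set, on which $r\nu\le P_t(x)$. By approximating $\varphi$ in $L_1(P_t(x))$ with bounded continuous functions, we see that the objective is continuous on this set. So $\Psi_t\varphi$ is Borel and has a Borel maximizer. The same domination gives

$$|\Psi_t\varphi-\Psi_t\tilde\varphi|(x)\le P_t(x)|\varphi-\tilde\varphi|.\tag{5.8}$$

A mixing measure in (3.1) yields a triple with the same value when we split it along $\{Q:QW_{t+1}>f_t(x)\}$. Conversely, a triple yields a mixing measure with at least the same value. Hence $W_t=\Psi_tW_{t+1}$.

Fix $\varphi_{t+1}$. For any penalties and any triple, (2.1) gives

$$\mathbf E\{Y_t|X_t=x\}\ge r\,\nu(\varphi_{t+1}+u_t)+(1-r)\,\nu'(f_t(x)+w_t)\ge r\,\nu\varphi_{t+1}+(1-r)f_t(x).$$

Thus

$$\mathbf E\{Y_t|X_t\}\ge(\Psi_t\varphi_{t+1})(X_t).\tag{5.9}$$

Now consider the problem with two dates, states $(X_t,X_{t+1})$ and payoffs $(f_t,\varphi_{t+1})$. Its dual variables are the responses $Y_t$. Its compatible random times correspond to Borel choices of triples, so its value $V^*$ is $\mathbf E(\Psi_t\varphi_{t+1})(X_t)$. Lemma 2 and (5.9) yield

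$$\inf_{u_t,w_t}\mathbf E\big|\mathbf E\{Y_t|X_t\}-(\Psi_t\varphi_{t+1})(X_t)\big|=0.\tag{5.10}$$

*In the second step* we show that every candidate satisfies $D\ge W(P)$. Let $\mu_t$ be the law of $X_t$. Put $\psi_t=W_t-\varphi_t$, so that $|\psi_t|\le2L$, and

$$e_t=\sum_{B\in\mathcal B_m}\big(\mu_t(\psi_t1_B)\big)^+,\qquad \rho_t=\sum_{B\in\mathcal B_m}\big(\mathbf E\{(Y_t-\varphi_t(X_t))1_B(X_t)\}\big)^+ .$$

Then $e_T=\rho_T$. For $t<T$ let $(r,\nu,\nu')$ be the maximizer in $(\Psi_tW_{t+1})(x)$. Since $\nu$ is a mixture of members of $\mathcal Q_t(x)$, we have $\|\nu-\nu^{[m]}\|\le\varepsilon_{t,m}(x)$. Together with $r\nu(B)\le P_t(x)(B)$ this gives

$$W_t(x)-(\Psi_t\varphi_{t+1})(x)\le r\,\nu\psi_{t+1}\le\sum_BP_t(x)(B)\,\lambda(\psi_{t+1}|B)^++2L\,\varepsilon_{t,m}(x).$$

The right-hand side is nonnegative. Its integral with respect to $\mu_t$ equals

$$\sum_B\big(\mu_{t+1}^{[m]}(\psi_{t+1}1_B)\big)^++2L\,\mathbf E\varepsilon_{t,m}(X_t).$$

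Because $\|\mu_{t+1}-\mu_{t+1}^{[m]}\|\le\mathbf E\varepsilon_{t,m}(X_t)$, this is at most $e_{t+1}+4L\,\mathbf E\varepsilon_{t,m}(X_t)$. Using (5.9) we conclude that

$$e_t\le\rho_t+e_{t+1}+4L\,\mathbf E\varepsilon_{t,m}(X_t).$$

Summation over $t$ gives $W(P)\le\mathbf E\varphi_0(X_0)+e_0\le D$.

*In the third step* we show that the infimum of $D$ is $W(P)$. Let $\eta>0$. Choose $m_0$ and functions $\varphi_t$ as in Section 2, constant on the cells of $\mathcal B_{m_0}$, with $\mu_t|W_t-\varphi_t|\le\eta$ for all $t$. Then choose penalties for which the expectation in (5.10) is at most $\eta$. By (5.8), for every $m\ge m_0$,

$$\rho_t\le\mathbf E\big|\mathbf E\{Y_t|X_t\}-\varphi_t(X_t)\big|\le3\eta .$$

The maps $Q\mapsto Q^{[m]}$ are contractions. By martingale convergence they tend to the identity on the laws with a $\lambda$-density, and hence they do so uniformly on compact sets. So $\varepsilon_{t,m}(x)\to0$ for every $x$, while $\varepsilon_{t,m}\le2$. Letting $m\to\infty$ in (2.4), we obtain

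$$\inf D\le W(P)+(3T+4)\eta .$$

Part a) now follows from Lemma 3.

*In the fourth step* we prove b). Let $(r_t,\nu_t,\nu_t')$ be Borel maximizers for $\Psi_tW_{t+1}$. Define a marked process with initial law $\mu_0$ as follows. If $\alpha_t<r_t(X_t)$, it continues and uses $\Phi_t(X_t,\nu_t(X_t),\beta_t)$. Otherwise it stops and uses $\Phi_t(X_t,\nu'_t(X_t),\beta_t)$.

Averaging over $\xi_t$ gives $P_t(X_t)$, so the path law is $P$. By backward induction,

$$\mathbf E\{f_\tau|Z_t,\xi_0,\dots,\xi_{t-1}\}=W_t(X_t)\qquad\text{on }\{\tau\ge t\}.$$

Hence $v=W(P)$. The state $X_0$ is nonatomic by assumption, and the later states are nonatomic because they have $\lambda$-densities. Lemma 4, case (B), completes the proof. □

### 5.4 Proof of Theorem 3

*In the first step* we prove a). Convergence is contained in (5.2), and the equality for extremal $P$ was shown after (5.3). If $P$ is not extremal, carry out the construction (5.4), (5.5) with the history $z$ in place of $x$. On the set $A$ toss a fair coin at date $t$. According to the outcome, either stop and draw $X_{t+1}$ from $\nu^-$, or draw $X_{t+1}$ from $\nu^+$ and stop at $t+1$. Outside $A$ stop at $t$. The path has law $P$, the random time is compatible, and

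$$\mathbf Ef_\tau\ge V_0(P)+\gamma P\{Z_t\in A\}.$$

*In the second step* we prove b). We do so for an arbitrary path law $P'$ with nonatomic initial law, not necessarily in $\mathcal P$. Let $\tau$ be compatible under $P'$. Let $\nu_t(z,i)$ be the conditional law of $X_{t+1}$ given $(Z_t,I_t)=(z,i)$, and let $p_t(z)$ be the conditional probability of $\tau=t$ given $Z_t=z$ and $\tau\ge t$.

Define a marked process with the initial law of $P'$. It stops at the first $t$ with $\alpha_t<p_t(Z_t)$, and it uses

$$K_t=\Phi_t\big(Z_t,\nu_t(Z_t,I_t),\beta_t\big),$$

where $I_t$ now refers to the new random time. Put $I_{-1}=1$. The variable $\alpha_t$ is independent of $(Z_t,I_{t-1})$, and $\beta_t$ is independent of $(Z_t,I_t)$. By induction on $t$, the triple $(Z_t,I_{t-1},I_t)$ therefore has the same law as originally. So the path law is $P'$, and $v=\sum_t\mathbf E\{(I_{t-1}-I_t)f_t\}$ is the original expected payoff.

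We apply Lemma 4, case (A), and take the supremum over $\tau$. This gives

$$\mathbf E_{P'}U\ge V^*(P')\tag{5.11}$$

for every upper estimate $U$ for $\mathcal P$, and likewise the assertion for confidence bounds.

*In the third step* we prove c). Let $\mathcal D$ be the set of bounded Borel functions which dominate a dual variable with real nonnegative coefficients. It is convex, because (2.2) is convex in the penalties. By Lemma 2, every average $\frac1n\sum_ih(X^{(i)})$ with $h\in\mathcal D$ is an upper estimate for $\mathcal P$.

Let $\ell$ range over the weakly compact convex set of all $\ell\in L_2(P)$ with $\mathbf E_P\ell=1$ and $\mathbf E_P(\ell-1)^2\le\delta^2$. By the minimax theorem,

$$\inf_{h\in\mathcal D}\big(\mathbf E_Ph+\delta\,\mathrm{sd}_P(h)\big)=\inf_{h\in\mathcal D}\max_\ell\mathbf E_P\{\ell h\}=\sup_\ell\inf_{h\in\mathcal D}\mathbf E_P\{\ell h\}.$$

The last infimum is $-\infty$ unless $\ell\ge0$ almost surely. In that case it equals $V^*(P')$ with $dP'=\ell\,dP$, by Lemma 2. Hence

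$$V_0(P)+\Delta_P(\delta)=\inf_{h\in\mathcal D}\big(\mathbf E_Ph+\delta\,\mathrm{sd}_P(h)\big).\tag{5.12}$$

With $\delta=n^{-1/2}$ this is the upper bound in c). It also shows that $\Delta_P$ is concave. Since $\Delta_P(0)\ge0$, we have $\Delta_P(a\delta)\ge a\Delta_P(\delta)$ for $0\le a\le1$.

Finally let $U$ be an upper estimate based on $n$ paths, and let $\chi^2(P',P)\le(\log2)/n$. Then $P'$ has a nonatomic initial law, and

$$\chi^2(P'^{\otimes n},P^{\otimes n})\le\Big(1+\frac{\log2}n\Big)^n-1\le1.$$

By (5.11) and the Cauchy–Schwarz inequality, $V^*(P')\le\mathbf E_PU+\mathrm{sd}_P(U)$. Taking the supremum over $P'$ we obtain

$$R_P(U)\ge\Delta_P\big(\sqrt{(\log2)/n}\,\big)\ge\sqrt{\log2}\;\Delta_P(n^{-1/2}).\qquad\square$$
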